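\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tour}{\operatorname{tour}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{\LARGE \bf The Price of Online Repair for Multi-Agent Systems\\ under Signal Temporal Logic Eventually Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

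\begin{document}
\maketitle

\begin{abstract}
In bottom-up multi-agent control, agents learn of each other's signal temporal logic tasks at run time and repair their plans in order to help. We determine what this costs relative to a planner that knows all tasks in advance. We allow any number of eventually tasks in a fixed workspace, with Lipschitz predicates and overlapping windows on a time grid. Each task is announced when its window opens. The cost is the distance traveled plus a price for lost robustness. Given a robustness tolerance $\delta$, we construct a randomized detection \& repair scheme whose expected cost is $O(\log^2N)$ times that of the planner, plus a term of the order of the workspace diameter. Here $N$ is the packing number of the workspace at scale $\delta/3$, and the tasks must not depend on the random choices. The factor is optimal on some workspaces. A local feedback law realizes the scheme for fully actuated agents without input bounds. Concavity cannot replace randomization: for two planar agents with many simultaneous concave tasks, every deterministic scheme loses a factor $\Omega(\delta^{-1/8})$. The guarantees concern motion and not computation time.
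\end{abstract}

\section{Introduction}

Temporal logics allow teams of robots to be given objectives that involve both places and deadlines. In the bottom-up approach \cite{guo,tumova}, every agent receives its own tasks, and these may require the participation of other agents. No joint plan is computed beforehand, so the agents have to reconcile their tasks while they move. For signal temporal logic (STL) \cite{maler,donze}, Lindemann and Dimarogonas \cite{source} proposed to do this with prescribed performance control \cite{ppc} and an online detection \& repair scheme. An agent that detects a critical event first widens its funnel. It then asks for help, which is granted if the deadlines of the helpers permit. As a last resort, it lowers its robustness target in steps of a given precision. Better repair stages are named in \cite{source} as a direction for further work.

Later papers treat conflicting tasks by barrier functions \cite{cbf}, acyclic task dependencies by contracts \cite{liu}, and limited communication by observers \cite{zaccherini}. Others repair specifications by optimization \cite{wu} or replan when new tasks appear \cite{umbrella}. As far as we know, none of them bounds what is lost by coordinating online. This loss is the basic cost of the bottom-up approach. Under the actuation assumptions of \cite{source}, locally feasible eventually tasks can always be served one after another. What separates a good repair scheme from a poor one is therefore how much motion it spends. We ask how close any scheme can come to a central planner that knows every task from the start.

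We answer this question for streams of eventually tasks in a fixed workspace. Windows have integer endpoints, and the tasks are chosen independently of the random bits of the scheme. Let $\delta$ be the robustness tolerance and let $N$ be the packing number of the joint workspace at scale $\delta/3$.
\begin{itemize}
\item A randomized scheme is $O(\log^2N)$-competitive (Theorem \ref{thm:main}). The factor does not depend on the number of tasks, their overlap, or the horizon. Predicates need only be Lipschitz, the workspace may contain obstacles, and robustness may be given up at a price. For $M$ agents in $\mathbb{R}^n$ and a convex workspace of diameter $D$, the factor is $O\big((nM\log(2+D/\delta))^2\big)$.
\item On some workspaces, no scheme does better than $\Omega(\log^2N)$ (Theorem \ref{thm:tight}).
\item For two planar agents with concave predicates and many simultaneous tasks, deterministic schemes lose $\Omega(\delta^{-1/8})$ and randomized ones lose $\Omega(\log(1/\delta))$ (Theorem \ref{thm:concave}).
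\item If always tasks can also be announced at short notice, the loss can be $\Omega(\sqrt N)$ (Proposition \ref{prop:always}).
\end{itemize}

The closest results come from the theory of online algorithms, where a request leaves open either the place or the time of service. Metrical task systems \cite{bls} leave open the place. Their worst-case randomized ratio on $k$ points is $\Theta(\log^2k)$ \cite{bcll,cl,bcr}, and convex sets can be chased deterministically with a ratio linear in the dimension \cite{aggt,sellke}. Online service with deadlines \cite{aggp,at19} leaves open the time, but each request is a single point. There the ratio is $O(\log k)$ \cite{touitou}, and it is polylogarithmic for several servers \cite{gkp}. The framework in \cite{at20} allows richer requests, but the cost of serving them does not depend on a state.

An eventually task leaves open both the place and the time. We are not aware of an earlier polylogarithmic bound for this case. We borrow from \cite{at20,touitou} the idea of serving requests in deadline order under geometrically growing budgets. The new step is to attach the detection of critical events to regions of the workspace, so that it does not depend on the past motion of the team. This reduces the problem to an ordinary metrical task system on the same points. Theorem \ref{thm:concave} shows that the deterministic results for convex sets and for deadlines cannot be combined.

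Section \ref{sec:prelim} collects the background, and Section \ref{sec:problem} states the problem. Section \ref{sec:solution} develops the scheme, Section \ref{sec:limits} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Logarithms have base two. The letters $C$ and $c$ denote positive absolute constants whose values may change. The Euclidean norm is $\|\cdot\|$. For $\bx=(\bx_1,\dots,\bx_M)\in\mathbb{R}^{nM}$, we set $\|\bx\|_\Sigma:=\sum_i\|\bx_i\|$. Lengths of curves and the distance $\dist(\bx,K)$ to a set refer to this norm.

\subsection{Signal Temporal Logic}

A predicate $\mu$ holds at $\bx$ if its predicate function satisfies $h(\bx)\ge0$. Non-temporal formulas are given by $\psi::=\mu\mid\neg\psi\mid\psi'\wedge\psi''$. Their robustness \cite{donze} is $\rho^\mu:=h$, $\rho^{\neg\psi}:=-\rho^\psi$, and $\rho^{\psi'\wedge\psi''}:=\min(\rho^{\psi'},\rho^{\psi''})$. For a continuous signal $\bx$, the eventually and always operators have the robustness
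\begin{align*}
\rho^{F_{[a,b]}\psi}(\bx,0)&:=\max_{\tau\in[a,b]}\rho^\psi(\bx(\tau)),\\
\rho^{G_{[a,b]}\psi}(\bx,0)&:=\min_{\tau\in[a,b]}\rho^\psi(\bx(\tau)).
\end{align*}
A formula with positive robustness is satisfied.

\subsection{Multi-Agent Systems and Workspaces}

We use the agent model of \cite{source},
\begin{align}\label{eq:sys}
\dot\bx_i=f_i(\bx_i)+f_i^{\mathrm c}(\bx)+g_i(\bx_i)\bu_i+\boldsymbol{w}_i,
\end{align}
for $i=1,\dots,M$. The term $\Delta_i:=f_i+f_i^{\mathrm c}+\boldsymbol{w}_i$ is unknown.

\begin{assumption}\label{ass:dyn}
The maps $f_i$, $f_i^{\mathrm c}$, and $g_i$ are locally Lipschitz, $g_i$ has full row rank everywhere, and $\boldsymbol{w}_i$ is measurable and bounded.
\end{assumption}

The agents form one dependency cluster and can communicate with each other. Several clusters are discussed in Remark \ref{rem:clusters}. Permanent requirements, such as collision avoidance or connectivity, define a \emph{workspace} $X\subset\mathbb{R}^{nM}$ that contains $\bx(0)$. Let $d(\bx,\bx')$ be the infimum of the lengths of curves in $X$ from $\bx$ to $\bx'$.

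\begin{assumption}\label{ass:space}
The distance $d$ is finite and $(X,d)$ is compact.
\end{assumption}

Shortest curves then exist. Compact convex sets and connected finite unions of such sets are examples. We write $D$ for the diameter of $(X,d)$. A \emph{path} is a continuous curve $\bz:[0,T]\to X$ with $\bz(0)=\bx(0)$ and finite length $\len(\bz)$.

\subsection{Metrical Task Systems}

A metrical task system \cite{bls} consists of a finite metric space $Y$ and an initial point $y_{-1}$. At step $t=0,1,\dots$, an algorithm sees a function $\kappa_t:Y\to\mathbb{R}_{\ge0}$ and then chooses $y_t\in Y$. Its \emph{service cost} is $\sum_t\kappa_t(y_t)$. Its \emph{movement cost} is the sum of the distances from $y_{t-1}$ to $y_t$. A metric $\hat d$ is an \emph{ultrametric} if $\hat d(y,y'')\le\max(\hat d(y,y'),\hat d(y',y''))$. We use three known results.

\begin{lemma}\cite{frt}\label{lem:frt}
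For every metric $d$ on $k\ge2$ points, there is a random ultrametric $d'\ge d$ with $\E\,d'(y,y')\le C\log k\cdot d(y,y')$ for all $y,y'$.
\end{lemma}

\begin{lemma}\cite[Theorem 1.3]{cl}\label{lem:mts}
On every ultrametric with $k\ge2$ points and diameter $\hat D$, there is a randomized online algorithm with the following property. Fix the functions $\kappa_t$ and any sequence of states from $y_{-1}$, with service cost $S^*$ and movement cost $V^*$. Then the expected costs of the algorithm satisfy $S\le S^*+V^*$ and $V\le C(S\log k+\hat D)$.
\end{lemma}

We run this algorithm on the functions $\kappa_t/\log k$. In terms of the original functions, it then satisfies
\begin{align}\label{eq:mts}
S+V\le C\big(S^*+V^*\log k+\hat D\big).
\end{align}

In \emph{set chasing}, each request is a nonempty subset of $Y$. The algorithm must move into it and pays only for movement. It has ratio $\alpha$ if, on every fixed request sequence, its expected cost is at most $\alpha$ times the optimum plus a constant.

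\begin{lemma}\label{lem:lower}
For set chasing on any metric with $k\ge2$ points, deterministic algorithms have ratio at least $k-1$ \cite{mms}, and randomized ones have ratio at least $c\log k$ \cite{bcr}. For infinitely many $k$, there is a connected graph with $k$ vertices and unit edges on which randomized algorithms have ratio at least $c\log^2k$ \cite{bcr}.
\end{lemma}

The first two bounds are usually stated for the equivalent problem with $k-1$ servers; see \cite[Proposition 8]{bcr}.

\section{Problem Statement}
\label{sec:problem}

The agents receive finitely many tasks
\begin{align*}
\phi_j=F_{[a_j,b_j]}\psi_j,\qquad 0\le a_j<b_j\le T,
\end{align*}
with integer $a_j$ and $b_j$. The unit of time is arbitrary and enters none of our ratios. A task may depend on any set of agents, and windows may overlap in any way.

Each task has a non-increasing \emph{price} $\pi_j:\mathbb{R}\to[0,\infty]$, which is charged according to the robustness attained. A task is \emph{hard} with target $r_j$ if $\pi_j(r)=0$ for $r\ge r_j$ and $\pi_j(r)=\infty$ otherwise. Finite prices allow a scheme to give up robustness, as in the third repair stage of \cite{source}.

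\begin{assumption}\label{ass:tasks}
Each $\rho^{\psi_j}$ is $1$-Lipschitz with respect to $\|\cdot\|_\Sigma$, and $\pi_j(\rho^{\psi_j}(\bx))=0$ for some $\bx\in X$.
\end{assumption}

The first part fixes the unit of robustness. For a hard task, the second part is local feasibility. The cost of a signal $\bz$ at precision $\delta\ge0$ is
\begin{align*}
J_\delta(\bz)&:=\len(\bz)+\pen_\delta(\bz),\\
\pen_\delta(\bz)&:=\sum\nolimits_j\pi_j\big(\rho^{\phi_j}(\bz,0)+\delta\big).
\end{align*}
For undisturbed single integrators, the length equals the control effort $\sum_i\int\|\bu_i\|$.

\begin{definition}[Online Scheme]
An online scheme is a possibly randomized rule that produces a path $\bz$. For each integer $t$, the restriction of $\bz$ to $[t,t+1]$ may depend only on the random bits and on the tasks, with their prices, that have $a_j\le t$. The scheme is \emph{$\alpha$-competitive at precision $\delta$} if there is a constant $\beta$, independent of the tasks and of $T$, such that
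\begin{align*}
\E\,J_\delta(\bz)\le\alpha J_0(\bx^*)+\beta
\end{align*}
for every family of tasks fixed in advance and every path $\bx^*$.
\end{definition}

The path $\bx^*$ represents a planner that knows all tasks. The next example shows that simple rules for granting help fall far behind it.

\begin{example}
An agent is based at one end of a corridor of length $k$, and $k$ rooms branch off the other end at distance one. Its own tasks call it to the base in every time unit, and other agents ask it to visit each room once. If these requests arrive together with distinct deadlines, helping at the last moment costs order $k^2$. If they arrive one by one with a common deadline, helping at once costs order $k^2$. In both cases, one trip of length $4k$ suffices.
\end{example}

\begin{problem}
Let $\delta>0$, and let $N\ge2$ be the largest number of points of $(X,d)$ with mutual distances at least $\delta/3$. Determine the best competitive ratio at precision $\delta$ that can be guaranteed in terms of $N$. Realize it for the system \eqref{eq:sys} by local feedback laws.
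\end{problem}

\section{Proposed Problem Solution}
\label{sec:solution}

We first replace the workspace by a finite set, which we divide into nested cells. Each cell detects when recent tasks have become expensive to serve from there. A metrical task system uses these critical events to choose a resting point for the team. Whenever this point changes or lies in a cell with a critical event, the team drives one repair tour.

\subsection{A Finite Abstraction}

Let $(Y,d)$ be a metric space with $k\ge2$ points, mutual distances at least $\varepsilon$, diameter $D_Y$, and an initial point $y_{-1}$. Let $\Lambda$ be the length of a closed walk through all of its points. \emph{Slot} $t$ stands for the time interval $[t,t+1]$.

A \emph{request} $j$ has a window $W_j:=\{a_j,\dots,b_j-1\}$ of slots and a penalty function $p_j:Y\to[0,\infty]$ that vanishes somewhere. It is announced at the start of slot $a_j$. A \emph{schedule} $\sigma$ assigns a finite walk $\sigma_t$ in $Y$, possibly a single point, to each slot $t<T$. The first walk starts at $y_{-1}$, and each later walk starts where the previous one ends. The cost is $J(\sigma):=\len(\sigma)+\pen(\sigma)$, where
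\begin{align*}
\pen(\sigma):=\sum\nolimits_j\min\{p_j(y): y\in\sigma_t,\ t\in W_j\}.
\end{align*}

For the problem of Section \ref{sec:problem}, we take $\varepsilon:=\delta/3$ and let $Y$ be a maximal $\varepsilon$-separated subset of $(X,d)$ that contains $y_{-1}:=\bx(0)$. We set
\begin{align*}
p_j(y):=\pi_j\big(\rho^{\psi_j}(y)+2\varepsilon\big).
\end{align*}
Every point of $X$ is within $\varepsilon$ of $Y$, so $p_j$ vanishes somewhere by Assumption \ref{ass:tasks}. If $Y$ is a single point, standing still therefore costs nothing, and we may assume $2\le k\le N$.

\begin{lemma}\label{lem:abs}
For this choice of $Y$ and $p_j$:
\begin{enumerate}
\item One can take $\Lambda\le4N\varepsilon$.
\item For every path $\bx^*$, there is a schedule $\sigma^*$ with $\len(\sigma^*)\le3\len(\bx^*)$ and $\pen(\sigma^*)\le\pen_0(\bx^*)$.
\item Traversing each walk of a schedule $\sigma$ along shortest curves, at constant speed within its slot, gives a path $\bz$ with $J_{2\varepsilon}(\bz)\le J(\sigma)$.
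\end{enumerate}
\end{lemma}

\begin{proof}
1) The closed $\varepsilon$-balls around the points of $Y$ cover the connected space $X$. Hence the graph that joins points of $Y$ at distance at most $2\varepsilon$ is connected. Traverse a spanning tree twice.

2) Let a marker start at $\bx(0)$. Whenever its distance from $\bx^*(\tau)$ reaches $2\varepsilon$, move it to a point of $Y$ within $\varepsilon$ of $\bx^*(\tau)$. Each move has length at most $3\varepsilon$, and $\bx^*$ has traveled at least $\varepsilon$ since the previous move or the start. Let $\sigma_t^*$ list the positions of the marker during $[t,t+1]$, taken right-continuous in time. At a time when $\rho^{\phi_j}(\bx^*,0)$ is attained, the marker is at a point $y$ with $\rho^{\psi_j}(y)+2\varepsilon\ge\rho^{\phi_j}(\bx^*,0)$. The claim follows because $\pi_j$ is non-increasing.

3) The lengths agree, and $\rho^{\phi_j}(\bz,0)\ge\rho^{\psi_j}(y)$ for all $y\in\sigma_t$ with $t\in W_j$.
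\end{proof}

The constructions that follow apply to any finite instance.

\subsection{Detection of Critical Events}

Put $L_\ell:=2^\ell\varepsilon$ and $H:=\lceil\log(\Lambda/\varepsilon)\rceil$. Draw $d'$ as in Lemma \ref{lem:frt}. For $y\ne y'$, round $\min(d'(y,y'),D_Y)$ up to the nearest of $L_1,L_2,\dots$ and call the result $\hat d(y,y')$. Then $\hat d$ is an ultrametric with
\begin{align}\label{eq:ultra}
d\le\hat d\le2D_Y\le L_H,\qquad \E\,\hat d\le C\log k\cdot d.
\end{align}

For $\ell=0,\dots,H$, the \emph{cells of level $\ell$} are the classes of the equivalence relation $\hat d\le L_\ell$. Cells of level $0$ are single points, and $Y$ is the only cell of level $H$. Cells of different levels are regarded as different objects even if they are equal as sets.

Each cell $Q$ of level $\ell$ has a fixed point $o_Q\in Q$ and a budget $B_\ell$, where $B_0:=\varepsilon$ and $B_\ell:=3L_\ell$ for $\ell\ge1$. At every level,
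\begin{align}\label{eq:budget}
B_\ell-2\operatorname{diam}Q\ge L_\ell .
\end{align}
For a set $R$ of requests, define
\begin{align}\label{eq:tour}
\tour_Q(R):=\min_\Gamma\Big(\len(\Gamma)+\sum_{j\in R}\min_{y\in\Gamma}p_j(y)\Big),
\end{align}
where $\Gamma$ ranges over the closed walks in $(Y,d)$ from $o_Q$. These walks may leave $Q$. The value \eqref{eq:tour} does not decrease when $R$ grows, and it never exceeds $\Lambda$. Let
\begin{align*}
R[s,t]:=\big\{j:W_j\subseteq\{s,\dots,t\}\big\}.
\end{align*}

\begin{definition}[Critical Event]
Each cell $Q$ of level $\ell$ stores a slot $s_Q(t)$, with $s_Q(0):=0$. It has a \emph{critical event} in slot $t$ if
\begin{align*}
\tour_Q\big(R[s_Q(t),t]\big)>B_\ell .
\end{align*}
In that case, $\{s_Q(t),\dots,t\}$ is called a \emph{phase} of $Q$, and $s_Q(t+1):=t+1$. Otherwise, $s_Q(t+1):=s_Q(t)$.
\end{definition}

The phases of a cell are disjoint, and the cell of level $H$ has no critical events. Set $\kappa_t(y):=L_{\ell+1}$ if $\ell$ is the highest level at which the cell of $y$ has a critical event in slot $t$. Set $\kappa_t(y):=0$ if there is no such level.

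The function $\kappa_t$ is known at the start of slot $t$. It depends on $\hat d$ and on the requests, but not on where the team has been or which requests it has served. The next lemma shows that a cheap schedule meets few critical events.

\begin{lemma}\label{lem:detect}
Let $\sigma^*$ be a schedule, let $y_t^*$ be the last point of $\sigma^*_t$, and let $\widehat{\len}(\sigma^*)$ be the length of $\sigma^*$ in $\hat d$. Then
\begin{align*}
\sum\nolimits_t\kappa_t(y_t^*)\le2H\,J(\sigma^*)+2\,\widehat{\len}(\sigma^*).
\end{align*}
\end{lemma}

\begin{proof}
Consider the pairs $(Q,I)$ in which $I=\{s,\dots,t\}$ is a phase of $Q$ and $y_t^*\in Q$. Give such a pair the weight $L_\ell$, where $\ell<H$ is the level of $Q$. The left-hand side is at most twice the total weight. There are two kinds of pairs.

Case A: All walks of $\sigma^*$ in the slots of $I$ lie in $Q$. Concatenate them and join both ends to $o_Q$. This closed walk contains every point that $\sigma^*$ visits in the window of any $j\in R[s,t]$. Let $J_I$ be the length of $\sigma^*$ during $I$ plus the penalties it pays for $R[s,t]$. Then
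\begin{align*}
B_\ell<\tour_Q(R[s,t])\le J_I+2\operatorname{diam}Q,
\end{align*}
so $J_I>L_\ell$ by \eqref{eq:budget}. At a fixed level, the phases in Case A are disjoint, since a walk cannot lie in two cells of that level. Their sets $R[s,t]$ are then disjoint as well. The weight in Case A is thus at most $J(\sigma^*)$ per level, and at most $HJ(\sigma^*)$ in total.

Case B: Otherwise, since $y_t^*\in Q$, some step $(y,y')$ of $\sigma^*$ during $I$ has $y\notin Q$ and $y'\in Q$. Charge the pair to this step. A step is charged at most once per level, because $y'$ determines $Q$ and the slot of the step then determines $I$. It is charged only at levels with $L_\ell<\hat d(y,y')$, and these $L_\ell$ sum to less than $\hat d(y,y')$. The weight in Case B is thus at most $\widehat{\len}(\sigma^*)$.
\end{proof}

\subsection{Repair of Critical Events}
\label{sec:repair}

For a cell $Q$ of level $\ell$, a slot $t$, and an integer $b\ge t$, let
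\begin{align*}
P_Q(t,b):=\{j:\ s_Q(t)\le a_j\le t<b_j\le b\}.
\end{align*}
These sets are known in slot $t$. They grow with $b$, and $P_Q(t,t)$ is empty. Let $P_Q(t)$ be the largest of them whose value \eqref{eq:tour} is at most $B_\ell$, and let $\Gamma_Q(t)$ be a minimizing walk for it.

Suppose that an \emph{anchor} $y_t\in Y$ is given in every slot. Put $m_t:=0$ if $y_t=y_{t-1}$ and $\kappa_t(y_t)=0$. Otherwise, define $m_t\in\{1,\dots,H\}$ by
\begin{align}\label{eq:level}
L_{m_t}=\max\big(\hat d(y_{t-1},y_t),\kappa_t(y_t)\big).
\end{align}
The \emph{repair rule} chooses the walk $\sigma_t$ as follows.
\begin{itemize}
\item If $m_t=0$, the team stays at $y_t$.
\item If $m_t\ge1$, let $Q$ be the cell of level $m_t$ that contains $y_{t-1}$ and $y_t$. The team moves from $y_{t-1}$ to $o_Q$, follows $\Gamma_Q(t)$, and moves to $y_t$.
\end{itemize}
This single tour per slot is enough, however the anchors are chosen.

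\begin{lemma}\label{lem:repair}
For every sequence of anchors, the repair rule produces a schedule with
\begin{align*}
J(\sigma)\le\varepsilon+6\sum\nolimits_t\big(\hat d(y_{t-1},y_t)+\kappa_t(y_t)\big).
\end{align*}
\end{lemma}

\begin{proof}
The definition of $m_t$ gives the following property.
\begin{itemize}
\item[$(*)$] For every $\ell\ge m_t$, the points $y_{t-1}$ and $y_t$ lie in the same cell of level $\ell$, and this cell has no critical event in slot $t$.
\end{itemize}
Assign to request $j$ the level $\ell_j:=\max_{t\in W_j}m_t$.

Step A: Let $\ell_j\ge1$, and pick $t\in W_j$ with $m_t=\ell_j$. By $(*)$, the anchor stays in one cell $Q$ of level $\ell_j$ throughout $W_j$, and $Q$ has no critical event in $W_j$. Hence $s_Q$ has a constant value $s\le a_j$ on $W_j$. Since slot $b_j-1$ is not critical for $Q$,
\begin{align*}
\tour_Q(R[s,b_j-1])\le B_{\ell_j}.
\end{align*}
Now $j\in P_Q(t,b_j)\subseteq R[s,b_j-1]$. Monotonicity of \eqref{eq:tour} therefore gives $j\in P_Q(t)$.

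Thus every request with $\ell_j\ge1$ belongs to the set $P_Q(t)$ of a tour that is driven within its window. In a slot with $m_t\ge1$, the length of $\sigma_t$ and the penalties of all requests in $P_Q(t)$ add up to at most $2L_{m_t}+B_{m_t}=5L_{m_t}$.

Step B: Let $\ell_j=0$. Then $W_j$ lies in a maximal run $\{s,\dots,t\}$ of slots in which $m$ vanishes. By $(*)$, the team rests at one point $y$ during the run, and the cell $Q=\{y\}$ of level $0$ has no critical event in it. Hence $s_Q(t)\le s$ and $\tour_Q(R[s,t])\le\varepsilon$. A closed walk that leaves $y$ has length at least $2\varepsilon$, so $\sum_{j\in R[s,t]}p_j(y)\le\varepsilon$. The number of runs exceeds the number of slots with $m_t\ge1$ by at most one.

The two steps give $J(\sigma)\le\varepsilon+6\sum_{t:m_t\ge1}L_{m_t}$. The claim follows from \eqref{eq:level}.
\end{proof}

\subsection{The Overall System}

The scheme draws $\hat d$ once. In each slot, it computes $\kappa_t$, obtains $y_t$ from the algorithm of \eqref{eq:mts} on $(Y,\hat d)$, and applies the repair rule.

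\begin{theorem}\label{thm:finite}
For every finite instance fixed in advance and every schedule $\sigma^*$, this scheme satisfies
\begin{align*}
\E\,J(\sigma)\le C\big(H\,J(\sigma^*)+\log^2k\cdot\len(\sigma^*)+D_Y\big).
\end{align*}
Moreover, $J(\sigma)$ is finite for every outcome of the random choices.
\end{theorem}

\begin{proof}
Finiteness follows from Lemma \ref{lem:repair}. Condition on $\hat d$. The functions $\kappa_t$ are then fixed in advance, so \eqref{eq:mts} applies with the comparison sequence $y_t^*$. Its movement cost is at most $\widehat{\len}(\sigma^*)$, and Lemma \ref{lem:detect} bounds its service cost. Together with Lemma \ref{lem:repair} and $\varepsilon\le D_Y$, this gives
\begin{align*}
\E\big[J(\sigma)\mid\hat d\,\big]\le C\big(H\,J(\sigma^*)+\log k\cdot\widehat{\len}(\sigma^*)+D_Y\big).
\end{align*}
By \eqref{eq:ultra}, $\E\,\widehat{\len}(\sigma^*)\le C\log k\cdot\len(\sigma^*)$.
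\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:space} and \ref{ass:tasks} hold. There is a randomized online scheme whose path $\bz$ satisfies
\begin{align*}
\E\,J_{2\delta/3}(\bz)\le C\big(&\log^2N\cdot\len(\bx^*)\\
&+\log N\cdot\pen_0(\bx^*)+D\big)
\end{align*}
for every family of tasks fixed in advance and every path $\bx^*$. In particular, it is $O(\log^2N)$-competitive at precision $\delta$. The cost $J_{2\delta/3}(\bz)$ is finite for every outcome of the random choices.
\end{theorem}

\begin{proof}
Part 1) of Lemma \ref{lem:abs} gives $H\le\log N+3$. Apply Theorem \ref{thm:finite} to the schedule $\sigma^*$ of part 2), and convert $\sigma$ into a path by part 3).
\end{proof}

It remains to follow $\bz$ under the dynamics \eqref{eq:sys}. A standard funnel law \cite{irs,ppc} suffices. With $\be_i:=\bx_i-\bz_i$ and $\gamma:=\delta/(3M)$, agent $i$ applies
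\begin{align}\label{eq:law}
\bu_i:=g_i^T(g_ig_i^T)^{-1}\Big(\dot\bz_i-\frac{\be_i}{\gamma-\|\be_i\|}\Big).
\end{align}

\begin{corollary}\label{cor:loop}
Let Assumptions \ref{ass:dyn}--\ref{ass:tasks} hold. For every outcome of the random choices, the closed loop \eqref{eq:sys}, \eqref{eq:law} has a unique solution on $[0,T]$. It has bounded inputs, stays within $\delta/3$ of $X$, and satisfies
\begin{align*}
\sum_i\int_0^T\!\|g_i\bu_i\|+\pen_\delta(\bx)\le J_{2\delta/3}(\bz)+\sum_i\int_0^T\!\|\Delta_i\|.
\end{align*}
In particular, every hard task attains robustness at least $r_j-\delta$.
\end{corollary}

\begin{proof}
The errors obey $\dot\be_i=\Delta_i-\be_i/(\gamma-\|\be_i\|)$ with $\be_i(0)=0$. There is a unique maximal solution in the open set where all $\|\be_i\|<\gamma$. On this set $\bx$ is bounded, so $\|\Delta_i\|\le\bar\Delta$ for some $\bar\Delta$. Almost everywhere,
\begin{align}\label{eq:err}
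\frac{d}{d\tau}\|\be_i\|\le\|\Delta_i\|-\frac{\|\be_i\|}{\gamma-\|\be_i\|}.
\end{align}
Hence $\|\be_i\|\le\gamma\bar\Delta/(1+\bar\Delta)<\gamma$. The solution therefore extends to $[0,T]$, and the inputs are bounded. Integrating \eqref{eq:err} gives $\int\|\be_i\|/(\gamma-\|\be_i\|)\le\int\|\Delta_i\|$, while $\sum_i\int\|\dot\bz_i\|=\len(\bz)$. Finally, $\|\bx-\bz\|_\Sigma<\delta/3$ implies $\pen_\delta(\bx)\le\pen_{2\delta/3}(\bz)$.
\end{proof}

\begin{remark}\label{rem:clusters}
Agents that share a random seed and broadcast their tasks can each compute $\bz$. The law \eqref{eq:law} then needs no exchange of states. Suppose that $X$ is a product over several dependency clusters and that each task involves one cluster. Then each cluster can run its own scheme, and the costs add. The ratio is governed by the largest packing number of a single cluster, and dynamic couplings between clusters enter only through $\Delta_i$.
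\end{remark}

\begin{remark}
For convex $X$, comparing volumes gives $N\le(1+6D/\delta)^{nM}$. The ratio is thus polynomial in the cluster size. No such bound is claimed for computation, since $Y$ can be exponentially large and \eqref{eq:tour} contains the traveling salesman problem. Peak inputs are not compared with those of the planner either, since a whole tour is driven within one slot.
\end{remark}

\section{Limits of Online Repair}
\label{sec:limits}

For a compact set $K\subseteq X$, the task to \emph{reach $K$ during $[a,b]$} is the hard task with predicate function $\delta-\dist(\bx,K)$ and target $0$. This function is concave if $K$ is convex. A planner satisfies the task by visiting $K$. A scheme that is competitive at precision $\delta$ must come within $2\delta$ of $K$ almost surely.

\subsection{Optimality of the Ratio}

A connected graph with $k$ vertices and unit edges becomes a workspace for one agent in $\mathbb{R}^k$ if it is drawn on the edges of a regular simplex of side one. We call such a workspace a \emph{roadmap}. Its metric $d$ extends the graph metric. Each vertex has Euclidean distance at least $\sqrt3/2$ from all edges not incident to it. Hence a point of the roadmap within Euclidean distance $1/4$ of a vertex is also within $1/4$ of it in $d$. The following bound is a direct consequence of \cite{bcr}.

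\begin{theorem}\label{thm:tight}
Let $\delta=1/8$. There are roadmaps with arbitrarily large $N$ on which every $\alpha$-competitive scheme has $\alpha\ge c\log^2N$.
\end{theorem}

\begin{proof}
Take a graph from Lemma \ref{lem:lower}. Its roadmap has $k\le N\le25k^2$. Turn the $t$-th request of a set chasing sequence into the task to reach that set during $[t,t+1]$. In this slot, the scheme comes within $1/4$ of a requested vertex, and we let a chasing algorithm move to that vertex. Distinct vertices are at distance at least one, so this algorithm pays at most $2\len(\bz)$. An optimal chasing solution yields a path of the same length without penalties. The algorithm thus has ratio $2\alpha$, and Lemma \ref{lem:lower} applies.
\end{proof}

\subsection{Concave Predicates}

Suppose that $X$ is convex and that one convex set has to be reached in each slot. Then a deterministic scheme is $nM$-competitive, even for $\delta=0$ \cite{sellke}. This fails once many tasks share a window, because the freedom to order them makes the cost of a slot non-convex.

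\begin{theorem}\label{thm:concave}
Let $M=n=2$, let $X$ be the product of two closed unit discs, and let $\bx_1(0)=(1,0)$ and $\bx_2(0)=0$. Admit only tasks to reach a convex polytope during a single slot, with any number of tasks per slot. For all sufficiently small $\delta>0$, every $\alpha$-competitive scheme at precision $\delta$ has $\alpha\ge c\log(1/\delta)$. If it is deterministic, then $\alpha\ge c\,\delta^{-1/8}$. For $\delta=0$, no scheme is competitive.
\end{theorem}

\begin{proof}
For an integer $k\ge2$, put
\begin{align*}
\theta:=\frac1{8k},\qquad\eta:=\frac1{6k^2},\qquad m:=\frac{8}{\eta\theta^2}=3072k^4,
\end{align*}
and suppose that $\delta\le1/(2m^2)$. We turn an $\alpha$-competitive scheme into a set chasing algorithm with ratio $10\alpha$ on $\{0,\dots,k-1\}$, with distance $|i-i'|$ and initial point $0$. The algorithm is deterministic if the scheme is. All claims then follow from Lemma \ref{lem:lower}, because $k$ can be taken of order $\delta^{-1/8}$, and arbitrarily large if $\delta=0$.

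Step A: We construct the tasks of one slot. Define the \emph{sites} $q_i:=(\cos(i/k),\sin(i/k))$. They satisfy
\begin{align*}
0.9\,|i-i'|/k\le\|q_i-q_{i'}\|\le|i-i'|/k .
\end{align*}
For $\xi\in\mathbb{R}^2$, the symmetric matrix
\begin{align*}
A(\xi):=\begin{bmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{bmatrix}
\end{align*}
has eigenvalues $1\pm\|\xi\|$, and $\|A(\xi)-A(\xi')\|=\|\xi-\xi'\|$. For a nonempty $U\subseteq\{0,\dots,k-1\}$, the \emph{batch for $U$} consists of the $m^2$ tasks to reach
\begin{align*}
K_s:=\big\{(\xi,\eta A(\xi)s):\ \xi\in\operatorname{conv}\{q_i:i\in U\}\big\}
\end{align*}
during the slot, where $s\in\{0,\frac1m,\dots,\frac{m-1}m\}^2$. Since $A$ is affine, each $K_s$ is a convex polytope in $X$.

The batch is cheap at the sites. For $i\in U$, the matrix $A(q_i)$ has rank one and norm two. The points $\eta A(q_i)s$ thus lie on a segment through the origin of length at most $2\sqrt2\eta$. If agent 1 rests at $q_i$, agent 2 can serve the batch by a round trip from the origin of length at most $6\eta=1/k^2$.

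Step B: The batch is expensive elsewhere. Call the slot \emph{good} if agent 1 comes within $2\theta$ of some $q_i$ with $i\in U$, and \emph{bad} otherwise. We show that the scheme travels a distance of at least one in a bad slot.

For each $s$, its path comes within $2\delta\le\theta$ of a point $(\xi_s,\eta A(\xi_s)s)\in K_s$. Hence $\|\xi_s-q_i\|\ge\theta$ for all $i\in U$. Write $\xi_s=\sum_{i\in U}\lambda_iq_i$ as a convex combination. Then
\begin{align*}
1-\|\xi_s\|^2=\sum\nolimits_{i\in U}\lambda_i\|q_i-\xi_s\|^2\ge\theta^2 ,
\end{align*}
so the smaller eigenvalue of $A(\xi_s)$ is at least $\theta^2/2$. For $s\ne s'$, we use $\eta\|s'\|\le1$ to obtain
\begin{align*}
&\|\xi_s-\xi_{s'}\|+\eta\|A(\xi_s)s-A(\xi_{s'})s'\|\\
&\qquad\ge\eta\|A(\xi_s)(s-s')\|\ge\frac{\eta\theta^2}{2m}=\frac4{m^2}.
\end{align*}
The path therefore contains $m^2$ points with mutual distances at least $4/m^2-4\delta\ge2/m^2$. Its length in the slot is at least $2(m^2-1)/m^2\ge1$.

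Step C: Every batch costs the planner up to $1/k^2$, so we first discard redundant chasing requests by a standard work function argument. Let $\omega(i)$ be the least cost of serving the requests so far and then ending at $i$. It is integer-valued and $1$-Lipschitz. A request $U'$ replaces $\omega$ by
\begin{align*}
\omega'(i)=\min_{l\in U'}\big(\omega(l)+|i-l|\big)\ge\omega(i),
\end{align*}
and $\omega'=\omega$ on $U'$. Let $\supp\omega$ be the set of all $l$ with $\omega(l)<\omega(i)+|i-l|$ for every $i\ne l$. The update formula shows that $\supp\omega'\subseteq U'$. Following equalities toward smaller values of $\omega'$ shows that
\begin{align*}
\omega'(i)=\min_{l\in\supp\omega'}\big(\omega'(l)+|i-l|\big).
\end{align*}
Hence the request $U:=\supp\omega'$ produces the same function $\omega'$ as $U'$.

Our chasing algorithm always stays in $\supp\omega$, which initially equals $\{0\}$. If $\omega'=\omega$, it is already in $U'$ and does nothing. Otherwise, it presents the batch for $U$ to the scheme in the next slot. If that slot is good, it moves to an index $i\in U$ whose site agent 1 approached. If the slot is bad, it moves to the smallest $i\in U$.

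Step D: Let $\mathrm{OPT}$ be the optimal chasing cost. Each batch raises $\sum_i\omega(i)$ by at least one, so there are at most $k(\mathrm{OPT}+k)$ batches. By Step C, the sets $U$ can also be chased at cost $\mathrm{OPT}$. By Step A, there is thus a path with
\begin{align*}
J_0(\bx^*)\le\frac{\mathrm{OPT}}k+\frac{k(\mathrm{OPT}+k)}{k^2}=\frac{2\,\mathrm{OPT}}k+1 .
\end{align*}

Suppose that the algorithm moves from $i$ to $i'\ne i$ between two consecutive good slots, where the start counts as a good slot. Between the two approaches, agent 1 travels at least
\begin{align*}
0.9\,|i-i'|/k-4\theta\ge0.4\,|i-i'|/k .
\end{align*}
These moves cost at most $2.5k\len(\bz)$ in total. There are at most two further moves per bad slot, each of cost at most $k$. By Step B, they cost at most $2k\len(\bz)$. The expected chasing cost is therefore at most
\begin{align*}
5k\,\E\len(\bz)\le10\alpha\,\mathrm{OPT}+5k(\alpha+\beta),
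\end{align*}
as required.
\end{proof}

On this workspace, Theorem \ref{thm:main} gives the ratio $O(\log^2(1/\delta))$. Randomization thus reduces the dependence on $1/\delta$ from polynomial to polylogarithmic. The proof does not use that the scheme stays in $X$. It therefore covers every deterministic causal controller for two single integrators, including hybrid ones.

\subsection{Always Tasks at Short Notice}

Our workspace accommodates always tasks that hold throughout the mission. Always tasks that are announced at run time can cut short the windows of open eventually tasks. An argument known for hidden deadlines \cite{aggp,lux} then rules out any polylogarithmic ratio.

\begin{proposition}\label{prop:always}
Let $\delta=1/8$, and also admit hard tasks $G_{[a,b]}\psi$ that are announced at time $a-1$. There are roadmaps with arbitrarily large $N$ on which every $\alpha$-competitive scheme has $\alpha\ge c\sqrt N$.
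\end{proposition}

\begin{proof}
Join a base, where the agent starts, to a hub by a chain of $k$ edges. Attach $4k^2$ leaves to the hub. Then $4k^2\le N\le125k^2$.

An episode consists of $k$ rounds and one final slot. A round has $k$ steps, and a step has two slots. All leaves are open when an episode begins. At the start of each round, we announce for every open leaf the task to reach it by the end of the episode. In the first slot of each step, the base must be reached. At the start of the second slot, a uniformly random open leaf $v$ is closed. That is, we announce an always task with predicate function $\|\bx-v\|-1/2$ and target $0$, whose window runs from the end of the step to the end of the episode.

In the first slot of each round, the planner visits the $k$ leaves that will be closed in that round and returns to the base. In the final slot, it visits all open leaves and returns. Its cost per episode is at most $4k^2+2k+8k^2\le14k^2$.

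Call a leaf \emph{touched} if the scheme has been within $1/4$ of it in the current round. Call a step \emph{costly} if, at the start of its second slot, more than $k^2$ leaves are touched or the newly closed leaf is untouched. At least $3k^2$ leaves are open, so each step is costly with probability at least $2/3$.

If more than $k^2$ leaves are touched in a round, the scheme travels at least $k^2$ in that round. Otherwise, each costly step forces it to go from the base to the closed leaf within that step, since afterwards it must keep a distance of $3/8$ from the leaf. This trip has length at least $k$. In both cases, the length in the round is at least $k$ times the number of costly steps. The expected length per episode is therefore at least $2k^3/3$. Averaging the competitive inequality over many independent episodes gives $\alpha\ge k/21$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

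For eventually tasks in a fixed workspace, the worst-case price of repairing plans online is $\Theta(\log^2N)$. The upper bound holds for any number of overlapping tasks chosen independently of the random bits, and it needs no concavity. It carries over to fully actuated agents with unknown couplings. Even for two planar agents with concave predicates, a polylogarithmic price requires randomization, and a finite price requires a positive tolerance.

Several questions remain. For convex workspaces in the setting of Theorem \ref{thm:concave}, our randomized bounds leave a gap between $\log(1/\delta)$ and $\log^2(1/\delta)$. It would also be useful to identify classes of predicates for which the scheme can be run without enumerating the joint workspace, and to treat nested temporal operators.

\end{document}
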